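# Ambient dimension and the query complexity of symmetric properties of quantum states

Claude

*Autonomous unpublished manuscript*

## Abstract

Random dimension reduction shows that the number of copies needed to learn a symmetric property of low-rank states does not depend on the ambient dimension. We prove that this principle fails for queries to a state-preparation unitary and its inverse. Consider a $d$-dimensional state of rank at most $r$ whose nonzero eigenvalues are at least $1/\kappa$. Estimating its rank takes $\widetilde\Theta(\sqrt{\kappa\min\{d,\kappa\}})$ queries, provided that $\kappa\ge r\log^5r$ and $\min\{d,\kappa\}\le r^{3/2}$. The same argument shows that rank testing in large dimension takes $\widetilde\Theta(r/\epsilon)$ queries for $r^{-1/2}\le\epsilon\le1/\log^5r$. Both bounds go beyond what sample-to-query lifting can give.

We also construct a random dimension reduction for adaptive query algorithms. It uses no extra queries and is accurate when their number is small enough. For states whose eigenvalues are all $O(1/r)$, the two results place the point at which the ambient dimension starts to matter at $r^{1+o(1)}$ queries.

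## 1 Introduction

Symbols that never occur should not make a statistical problem harder. To count the species in a sample, for instance, one does not need to know how many species could have appeared. Some of this intuition survives quantum queries to classical data. The polynomial degree of a symmetric problem stops changing once the range is as large as the domain [Amb05], and the Rényi entropy estimators of [WZL24] can be run with the support size in place of the alphabet size.

For copies of quantum states, the intuition is a theorem. Lowe and Tan [LT26], using a channel also studied in [YSM23], convert copies of states supported on an unknown $k$-dimensional subspace into equally many copies of states on $\mathbb C^k$. All properties invariant under a common isometry are preserved. Hence the dimension can be replaced by the rank in any sample complexity bound for such a property.

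The other standard input model supplies a circuit that prepares a purification of the state and can be run backward [GL20]. Here the bounds stated in terms of dimension and those stated in terms of rank do not always agree. For Rényi entropy of order $\alpha<1$ at constant accuracy, they are $\widetilde O(d^{1/2+1/(2\alpha)})$ [WZL24] and $\widetilde O(r^{1/\alpha})$ [HLZ+26]. A dimension reduction for queries would remove all such discrepancies at once. We show that one exists for algorithms making few queries, and that none exists in general.

### 1.1 Our results

Write $Q_d$ for the query complexity of a problem when the system and its purifying register both have dimension $d$.

**Dependence on the ambient dimension.** In *rank estimation*, the state $\rho$ is promised to have rank at most $r$ and no eigenvalue in $(0,1/\kappa)$. The goal is to find its rank to within $r/100$. This is the quantum version of support size estimation.

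**Theorem 1 (Rank estimation).** *Let $r$ be sufficiently large, $d\ge r$, and $\kappa\ge r\log^5r$. Then*
$$\Omega\left(\frac{\sqrt{\kappa\min\{d,\kappa,r^{3/2}\}}}{\log^4r}\right)\le Q_d\le\widetilde O\left(\sqrt{\kappa\min\{d,\kappa,r^2\}}\right).$$
*In particular, $Q_d=\widetilde\Theta(\sqrt{\kappa\min\{d,\kappa\}})$ whenever $\min\{d,\kappa\}\le r^{3/2}$.*

Take $\kappa=r^{3/2}$. As $d$ grows from $r$ to $\kappa$, the set of allowed spectra stays the same, yet the complexity rises from $\widetilde\Theta(r^{5/4})$ to $\widetilde\Theta(r^{3/2})$. If the two registers have different dimensions, the proof gives the same bounds with $d$ equal to the smaller one. So even for a fixed system, the complexity depends polynomially on the dimension of the purifying register.

**Random dimension reduction for queries.** Let $R_\psi$ be the reflection that exchanges $|\psi\rangle$ with an extra basis vector $|\bot\rangle$. It can be built from two queries to any unitary preparing $|\psi\rangle$, and it is itself such a unitary.

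**Theorem 2 (Dimension reduction for queries).** *Let $\psi_1,\psi_2,\ldots\in\mathbb C^k\otimes\mathbb C^{d'}$ be states whose first marginals have operator norm at most $\eta$, and let $W:\mathbb C^k\to\mathbb C^d$ be an isometry. Let $\mathcal A$ be an algorithm making $q$ queries to the $R_{\psi_i}$. There is a simulator, independent of $W$ and of the states, that makes $q$ queries to the $R_{(W\otimes I)\psi_i}$ and whose output is within trace distance*
$$2q\sqrt{\eta/k}$$
*of the output of $\mathcal A$ on the states $(\boldsymbol U\otimes I)\psi_i$, averaged over a Haar-random $\boldsymbol U\in\mathrm U(k)$.*

Call a promise problem *flat* if it depends only on the nonzero eigenvalues of $\rho$, and its promise implies $\operatorname{rank}\rho\le r$ and $\|\rho\|\le2000/r$. For these problems the range of Theorem 2 is essentially optimal.

**Corollary 3 (Threshold).**

1. *There is a constant $c>0$ such that every flat problem with $Q_{r+1}\le cr$ has $Q_d=O(Q_{r+1})$ for all $d$.*
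2. *For every fixed $0<\delta\le1/4$, some flat problem has $Q_{r+1}=\widetilde O(r^{1+\delta})$ but $Q_d=\widetilde\Omega(r^{1+2\delta})$ for $d\ge r^{1+2\delta}$.*

**Application to rank testing.** In *rank testing* one decides whether $\rho$ has rank at most $r$ or is $\epsilon$-far in trace distance from all such states. In the query model this amounts to testing the Schmidt rank of the prepared state. The sample complexity is $\widetilde\Theta(r^2/\epsilon)$ [OW21, Wan26]. Sample-to-query lifting [TWZ25, CWZ25] turns this into $\widetilde\Omega(r/\sqrt\epsilon)$ queries, which is the best earlier lower bound that we know of.

**Corollary 4 (Rank testing).** *Rank testing can be done with $\widetilde O(r/\epsilon)$ queries in any dimension. For large $r$, it requires $\Omega(r/(\epsilon\log^4r))$ queries when $r^{-1/2}\le\epsilon\le1/\log^5r$ and $d\ge r/\epsilon$.*

| Task | Copies | Limit of lifting | **Queries (this work)** |
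|---|---|---|---|
| Rank estimation, $r\le d\le\kappa$ | $O(r\kappa)$ | $\sqrt{r\kappa}$ | $\widetilde\Theta(\sqrt{d\kappa})$ |
| Rank estimation, $d\ge\kappa$ | $O(r\kappa)$ | $\sqrt{r\kappa}$ | $\widetilde\Theta(\kappa)$ |
| Rank testing, $d\ge r/\epsilon$ | $\widetilde\Theta(r^2/\epsilon)$ | $r/\sqrt\epsilon$ | $\widetilde\Theta(r/\epsilon)$ |

*Table 1. Here $r\log^5r\le\kappa\le r^{3/2}$ and $r^{-1/2}\le\epsilon\le1/\log^5r$. The upper bounds on copies follow from the tester of [OW21]. Lifting gives at most the square root of the sample complexity.*

### 1.2 Discussion

There are two familiar ways to probe an eigenvalue $x$ of $\rho$. Swapping with a fresh copy gives amplitude $x$ [LC19]. Feeding half of a maximally entangled state to the inverse oracle gives amplitude $\sqrt{x/d}$ [GL20]. With a rank promise, one might hope to improve the second amplitude to $\sqrt{x/r}$. Theorem 1 says that, in its tight range, no algorithm beats the better of these two methods.

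Our hard instances have a *head* of $k$ eigenvalues of order $1/k$ and a *tail* of much smaller ones. The main step is a change of frame that absorbs one tail eigenvalue into the head. It reduces the effect of that eigenvalue on a query from $\sqrt x$ to about $x+\sqrt{x/d}$. The change of frame is well behaved until the algorithm has antisymmetrized a constant fraction of the head, and we show that this takes $\Omega(k^{3/2})$ queries.

Several ingredients have precedents:

- Matching moments is standard for support size [WY19], and it underlies the quantum sample lower bounds of [FOW26, Wan26].
- Keeping the randomness of an oracle in superposition follows [Zha19].
- The change of frame is of Schrieffer–Wolff type [BDL11].
- The simulator in Theorem 2 is related to lazy sampling of Haar unitaries [GY25] and to the forward-query conversion in [YSM25]. What we add is control of the error caused by inverse queries.

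Without inverse queries, a large purifying register is already known to make queries little better than copies [TW25, Gol26]. That effect comes from the unspecified columns of the oracle. These play no role here, since an algorithm with inverses can build $R_\psi$.

Three questions remain open.

**The remaining range.** Our bounds for rank estimation do not match when $\min\{d,\kappa\}>r^{3/2}$.

**The largest gap.** Can $q$ queries in dimension $r$ always be replaced by $\widetilde O(q+q^2/r)$ queries in any dimension? By Theorem 1, this would be optimal for $q\le r^{5/4}$.

**Other resources.** We do not bound gate counts. Our lower bounds do not cover conjugate or transpose queries.

### 1.3 Notation

An oracle for $\rho$ is any unitary $O$ on $\mathbb C^d\otimes\mathbb C^d$ such that $|\psi\rangle=O|00\rangle$ has first marginal $\rho$. A query is a controlled use of $O$ or $O^\dagger$. Algorithms must succeed with probability $2/3$ for every such oracle. Tildes hide factors polylogarithmic in $r$, $\kappa$ and the inverse accuracy parameters.

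A partition $\lambda$ has $\ell(\lambda)$ rows, and $V_\lambda^s$ is the corresponding irreducible representation of $\mathrm U(s)$. The content $c(\square)$ of a box is its column index minus its row index. We put $\Phi(\lambda)=\sum_{\square\in\lambda}c(\square)^2$.

For a family of operators $M=(M_i)$, let
$$\|M\|_{\rm col}=\Big\|\sum_iM_i^\dagger M_i\Big\|^{1/2},\qquad\|M\|_{\rm row}=\Big\|\sum_iM_iM_i^\dagger\Big\|^{1/2}.$$
These are the norms of $f\mapsto(M_if)_i$ and $(f_i)\mapsto\sum_iM_if_i$. Both are submultiplicative on product families $(M_iM'_j)_{i,j}$.

## 2 Random dimension reduction for queries

### 2.1 Polynomial basics

Let $v=(v_{i\alpha})$ be an $s\times N$ array of variables. The *Fock inner product* on $\mathbb C[v]$ is determined by $\|1\|=1$ and $v_{i\alpha}^\dagger=\partial/\partial v_{i\alpha}$. Under $\mathrm U(s)\times\mathrm U(N)$, the space $\mathbb C[v]$ is the orthogonal sum of the irreducible representations $V^s_\lambda\otimes V_\lambda^N$ [GW09]. We say that this summand has *shape* $\lambda$, and write $\Pi_\lambda$ for its projector. Define
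$$\mathsf V:(f_\alpha)_{\alpha\le N}\longmapsto\Big(\sum_\alpha v_{i\alpha}f_\alpha\Big)_{i\le s}.$$
The following standard facts are proved in the appendix. They also hold with the two indices of $v$ exchanged.

**Lemma 5 (Adding a box).** *Let $\lambda$ have $n$ boxes.*

1. *On tuples of shape $\lambda$, the operator $\mathsf V^\dagger\mathsf V$ has eigenvalues $s+c(\square)$, where $\square$ ranges over the boxes that can be added to $\lambda$ in its first $N$ rows. The map $\mathsf V$ sends the corresponding eigenspace to shape $\lambda+\square$. In particular, $s-\ell(\lambda)\le\mathsf V^\dagger\mathsf V\le s+n$.*
2. *There is a probability distribution $p_\lambda$ on the addable boxes such that every $f$ of shape $\lambda$ satisfies*
$$\sum_{i,\alpha}\|\Pi_{\lambda+\square}v_{i\alpha}f\|^2=(s+c(\square))(N+c(\square))\,p_\lambda(\square)\,\|f\|^2.$$
*Moreover, $\sum_\square p_\lambda(\square)c(\square)^4=3\Phi(\lambda)+\binom{n+1}2$.*

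### 2.2 Defining the simulator

Let $\mathcal M_d$ be the space of polynomials in a $k\times d$ array, with the squared Fock norm on shape $\lambda$ divided by $\prod_{\square\in\lambda}(k+c(\square))$. By Lemma 5(1), the map
$$\mathsf V_d:\mathcal M_d\otimes\mathbb C^d\to\mathcal M_d\otimes\mathbb C^k$$
is a partial isometry in this norm. When $d=k$ it is an isometry.

The norm of $\mathcal M_k$ is that of $L^2(\mathrm U(k))$. Indeed, both norms are invariant, so they are proportional on each shape. They agree on constants, and $\mathsf V_k$ is an isometry for both. Induction on the degree shows that they agree everywhere.

Let $\mathsf S$ be the involution on $\mathcal M_d\otimes(\mathbb C^k\oplus\mathbb C^d)$ that exchanges the initial and final spaces of $\mathsf V_d$, by means of $\mathsf V_d$ and $\mathsf V_d^\dagger$, and fixes their orthogonal complement. Let it act trivially when the query register is $|\bot\rangle$.

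The simulator keeps a memory $\mathcal M_d$, initialized to the polynomial $1$. It answers a query to $R_{\psi_i}$ by applying
$$\mathsf S\,R_{(W\otimes I)\psi_i}\,\mathsf S,$$
and it discards the memory at the end. Only finitely many degrees are reached, so a finite memory suffices.

### 2.3 Proof of dimension reduction

*Proof of Theorem 2.* Since $\eta\ge1/k$, we may assume $q\le k/2$. The map $(\iota f)(v)=f(vW)$ preserves shapes and Fock norms, so it embeds $\mathcal M_k$ isometrically in $\mathcal M_d$. Substitution and the chain rule give
$$\mathsf V_d(\iota\otimes W)=(\iota\otimes I)\mathsf V_k,\qquad\mathsf V_d^\dagger(\iota\otimes I)=(\iota\otimes W)\mathsf V_k^\dagger.\tag{1}$$
Hence the memory stays in the image of $\iota$, which we identify with $\mathcal M_k\subset L^2(\mathrm U(k))$. Let $P$ project onto the closure of $\mathcal M_k$, and let $P_q$ project onto its polynomials of degree at most $q$.

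Fix $\psi=\psi_i$. For $f\in L^2(\mathrm U(k))$, put
$$(\mathsf Bf)(U)=f(U)\,\frac{|\bot\rangle-(U\otimes I)|\psi\rangle}{\sqrt2}.$$
Running $\mathcal A$ with a Haar-random $\boldsymbol U$ is the same as starting $L^2(\mathrm U(k))$ in the state $1$ and answering queries with $I-2\mathsf B\mathsf B^\dagger$. By (1), the simulator answers with $I-2\mathsf BP\mathsf B^\dagger$. This raises the degree by at most one, so the error per query is at most $2\|P_q\mathsf B(I-P)\|$.

Suppose $Pf=0$. The Schmidt decomposition of $\psi$ gives
$$2\|P_q\mathsf Bf\|^2\le\eta\sum_{a,b}\|P_qU_{ab}f\|^2.$$
The last sum is invariant under left and right translations of $f$. It is therefore a multiple of $\|f\|^2$ on each Peter–Weyl block. On the block of highest weight $\mu$, summing over an orthonormal basis shows that the multiple is $\sum_\lambda\dim V^k_\lambda/\dim V^k_\mu$. Here $\lambda$ ranges over partitions of the form $\mu+e_j$ with at most $q$ boxes.

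Since $\mu$ has a negative entry, the only possible term is $\lambda=\mu+e_k$ with $\lambda_k=0$. This partition has at least $k-q$ zero rows, so Weyl's formula gives
$$\frac{\dim V^k_\lambda}{\dim V^k_\mu}=\prod_{j<k}\frac{\lambda_j+k-j}{\lambda_j+k-j+1}\le\frac1{k-q}\le\frac2k.$$
The error per query is thus at most $2\sqrt{\eta/k}$. The same bound holds for queries controlled on $i$, and a hybrid argument completes the proof. ∎

## 3 Hiding small eigenvalues in a large space

### 3.1 Defining the ensembles

Throughout this section $k$ is large, and
$$18k\le D\le k^{3/2},\qquad J=\lceil4\log_2k\rceil.$$
Let $H$ (the head) and $T$ (the tail) be disjoint sets of size $k$. Take independent standard complex Gaussian vectors $\boldsymbol g_i,\boldsymbol g'_i\in\mathbb C^D$ and set
$$X=\frac1D\sum_{i\in H\cup T}z_i\,\boldsymbol g_i\otimes\boldsymbol g_i'.\tag{2}$$
Here $z_i=k^{-1/2}$ for $i\in H$. The tail coefficients are real, with $|z_i|\le k^{-1/2}$.

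Add a basis vector $|0\rangle$ to each copy of $\mathbb C^D$. For an array $M=(M_{\mu\nu})_{\mu,\nu\le D}$ of numbers or operators, define
$$A[M]=\sum_{\mu,\nu}\Big(M_{\mu\nu}\otimes|\mu\nu\rangle\langle00|-M_{\mu\nu}^\dagger\otimes|00\rangle\langle\mu\nu|\Big).$$
This operator is anti-Hermitian, and its norm is $\|M\|_{\rm col}$. Write $A=A[X]$.

An *algorithm of duration $\tau$* alternates fixed unitaries with evolutions $\exp(t\,\Xi\otimes A)$, for times $t\ge0$ that sum to $\tau$. The control $\Xi$ is Hermitian with eigenvalues in $\{0,\pm1\}$. In particular, $q$ queries to the oracle $e^{\theta A}$ have duration $q\theta$.

**Theorem 6 (Indistinguishable tails).** *There are constants $c_0,c_1>0$ such that the following holds with $z_*=c_1/(J\sqrt D)$. Let $\pi_0,\pi_1$ be distributions on $[-z_*,z_*]$ whose first $2J$ moments agree. Draw the tail coefficients independently from $\pi_0$, or independently from $\pi_1$. For any algorithm of duration at most $c_0D$, the two acceptance probabilities differ by at most $1/10$.*

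We keep the Gaussians in superposition. Take two arrays of variables $u_{i\alpha},w_{i\alpha}$ with $i\in H\cup T$ and $\alpha\le2D$. The indices $\mu,\nu$ always range up to $D$, and $\bar\mu=\mu+D$. The complex Hermite expansion [Jan97] identifies the $L^2$ space of the Gaussians with the Fock space of $(u,w)$. It fixes $1$, and it turns multiplication by the Gaussian coordinates into
$$g_{i\mu}=u_{i\mu}+w_{i\bar\mu}^\dagger,\qquad g'_{i\nu}=w_{i\nu}+u^\dagger_{i\bar\nu}.$$
So the average over the Gaussians is obtained by starting a Fock register in the state $1$ and using
$$X_{\mu\nu}=\frac1D\sum_iz_i\Big(u_{i\mu}w_{i\nu}+u_{i\mu}u^\dagger_{i\bar\nu}+w_{i\nu}w^\dagger_{i\bar\mu}+u^\dagger_{i\bar\nu}w^\dagger_{i\bar\mu}\Big).\tag{3}$$

These operators commute with $(u,w)\mapsto(Uu,\overline Uw)$ for $U\in\mathrm U(k)\times\mathrm U(1)^k$, where $\mathrm U(k)$ acts on the head. We restrict the evolution to the invariant subspace. There the degrees in $u$ and $w$ agree, both in total and for each tail index.

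### 3.2 Confining the evolution

Consider three commuting observables:

- $n$, the degree in $u$;
- $h$, the total degree in variables with a barred index;
- $\Phi$, evaluated on the shape in the $2k\times2D$ array $u$.

Put $\Phi_0=k^3/1000$. Let $\Pi$ project onto the invariant polynomials with $n\le D$, $h\le k$ and $\Phi\le\Phi_0$. A box of content $\pm t$ forces $\Phi\ge t^3/3$. Hence the shapes in the range of $\Pi$ have at most $k/6$ rows and at most $k/6$ columns.

**Lemma 7 (Truncation).** *Replacing $A$ by $\Pi A\Pi$ changes the final state of an algorithm of duration $\tau$ by $O(\tau/D)$ in norm.*

*Proof.* Let $\varphi(x)=\max\{0,1-2x\}$, and put
$$\chi_1=\varphi(n/D)\,\varphi(\Phi/\Phi_0),\qquad\chi=\chi_1\,\varphi(h/k).$$
Each term of (3), and its adjoint, adds at most one box to the shape and removes at most one. On the range of $\Pi$ it therefore changes $n$, $h$ and $\Phi$ by at most $1$, $2$ and $k^2$. It follows that $\Pi A\Pi\chi=A\chi$.

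Let $\mathcal U$ and $\mathcal U'$ be the original and truncated evolutions. On the invariant subspace, $\chi$ has finite rank and its range consists of polynomials, so Duhamel's formula applies. It bounds both $\|\chi\mathcal U-\mathcal U\chi\|$ and $\|\chi\mathcal U-\mathcal U'\chi\|$ by $\tau\|[\chi,A]\|$. Since $\chi1=1$, it remains to prove
$$\|[\chi,X]\|_{\rm col}=O(1/D).\tag{4}$$
It is enough to consider unit vectors $f$ in the range of $\Pi$.

Each of the last three terms of (3) begins by differentiating in a barred variable. The squared norms of these derivatives of $f$ sum to at most $k$. Applying Lemma 5(1) to the other factor bounds the squared column norm of the term by
$$D^{-2}\cdot k^{-1}\cdot O(D)\cdot k=O(1/D).$$
The term shifts $n/D$, $h/k$ and $\Phi/\Phi_0$ by $O(1/k)$. By Lemma 13, its commutator with $\chi$ has column norm $O(1/(k\sqrt D))=O(1/D)$.

In the first term, $w_{i\nu}$ commutes with $\chi$, and $u_{i\mu}$ commutes with $h$. By Lemma 5(1), the squared column norm of its commutator with $\chi$ is at most
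$$\frac{2D}{kD^2}\,\Big\|\sum_{i,\alpha}[\chi_1,u_{i\alpha}]^\dagger[\chi_1,u_{i\alpha}]\Big\|.$$
The sum is invariant under $\mathrm U(2k)\times\mathrm U(2D)$, so it is a scalar on each shape $\lambda$. The scalar vanishes unless $\chi_1(\lambda)>0$. Adding a box of content $c$ changes $\chi_1$ by at most $2/D+2c^2/\Phi_0$. By Lemma 5(2), the scalar is
$$O(kD)\left(\frac1{D^2}+\frac{\Phi_0+D^2}{\Phi_0^2}\right)=O(k/D),$$
where we used $D^2\le k^3$. This proves (4). ∎

### 3.3 Absorbing one eigenvalue into the head

Single out a tail index, call it $0$, and fix the other coefficients. Write $z=z_0$, $a_\alpha=u_{0\alpha}$ and $b_\alpha=w_{0\alpha}$, and let $m$ be the degree in $a$. Split (3) as
$$X=X^H+X^{\rm rest}+zX^0.$$
Accordingly $\Pi A\Pi=A_0+zA_1$, where $A_0$ preserves $m$ and $A_1$ changes it by at most one.

**Lemma 8 (Change of frame).** *There is an anti-Hermitian operator $K$ on the range of $\Pi$ that annihilates $1$ and changes $m$ by $\pm1$. On vectors with $m\le J$, it satisfies*
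$$\|K\|=O(J\sqrt D),\qquad\|[K,A_0]-A_1\|=O(J/\sqrt D),\qquad\|[K,A_1]\|=O(J^{3/2}).$$

*Proof.* Define
$$Y_{\alpha\beta}=\sum_{j\in H}u_{j\alpha}w_{j\beta},\qquad E_{\alpha\beta}=\sum_{j\in H}u_{j\alpha}u_{j\beta}^\dagger,\qquad E'_{\alpha\beta}=\sum_{j\in H}w_{j\alpha}w_{j\beta}^\dagger.$$
Then
$$D\sqrt k\,X^H_{\mu\nu}=Y_{\mu\nu}+E_{\mu\bar\nu}+E'_{\nu\bar\mu}+Y^\dagger_{\bar\nu\bar\mu}.$$

*Construction.* We use the fundamental theorems of invariant theory [GW09]. Every polynomial invariant under the head group $\mathrm U(k)$ is uniquely a polynomial in $Y$ whose shapes have at most $k$ rows, with coefficients depending on the tail variables. Its shape in $Y$ is also its shape in the head part of $u$, and in the head part of $w$. We call this the *head shape*. It is contained in the shape of the full array $u$, by the Littlewood–Richardson rule.

Let $Z_{\alpha\beta}=\partial/\partial Y_{\alpha\beta}$ in this representation. These operators commute with each other and remove a box from the head shape. On head shapes with fewer than $k$ rows,
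$$[Z_{\alpha\beta},Y_{\alpha'\beta'}]=\delta_{\alpha\alpha'}\delta_{\beta\beta'}.$$
The chain rule gives $u_{j\alpha}^\dagger=\sum_\beta w_{j\beta}Z_{\alpha\beta}$ and $w_{j\beta}^\dagger=\sum_\alpha u_{j\alpha}Z_{\alpha\beta}$ for $j\in H$. Consequently,
$$E_{\alpha\beta}=\sum_\gamma Y_{\alpha\gamma}Z_{\beta\gamma},\qquad Y^\dagger_{\alpha\beta}=kZ_{\alpha\beta}+\sum_{\alpha',\beta'}Y_{\alpha'\beta'}Z_{\alpha\beta'}Z_{\alpha'\beta}.\tag{5}$$
Set
$$K_+=\sqrt k\sum_{\alpha,\beta}a_\alpha b_\beta Z_{\alpha\beta},\qquad K=K_+-K_+^\dagger.$$
Clearly $K1=0$, and $K$ commutes with $X^{\rm rest}$. It preserves the invariant subspace. It also commutes with the action of $\mathrm U(2D)\times\mathrm U(2D)$ on the second indices of $u$ and $w$. That action determines $n$, $h$ and $\Phi$, so $K$ commutes with $\Pi$. We may therefore compute commutators first and compress by $\Pi$ afterward.

*Norm estimates.* All estimates below are applied to head-invariant polynomials with the following properties: at most $k/2$ rows in the head shape, degree at most $D$ in each of $u$ and $w$, barred degree at most $k$, and degree at most $2J$ in each of $a$ and $b$. On these,
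$$\|a\|_{\rm row},\ \|a^\dagger\|_{\rm col}=O(\sqrt J),\qquad\|a\|_{\rm col},\ \|a^\dagger\|_{\rm row}=O(\sqrt D),\tag{6}$$
and the same holds for $b$.

Apply the lower bound of Lemma 5(1) to the head part of $w$, and use the chain rule. This gives
$$\sum_\beta\Big\|\sum_\alpha Z_{\alpha\beta}f_\alpha\Big\|^2\le\frac2k\sum_{j\in H}\Big\|\sum_\alpha u^\dagger_{j\alpha}f_\alpha\Big\|^2\le\frac{6D}k\sum_\alpha\|f_\alpha\|^2,\tag{7}$$
where the second step is the upper bound of the same lemma. With only one $f_\alpha$ nonzero, the first step bounds $\sum_\beta\|Z_{\alpha\beta}f\|^2$ by $\frac2k\sum_j\|u_{j\alpha}^\dagger f\|^2$. Summing over all $\alpha$, or over the barred ones, gives
$$\sum_{\alpha,\beta}\|Z_{\alpha\beta}f\|^2\le\frac{2D}k\|f\|^2,\qquad\sum_{\nu,\beta}\|Z_{\bar\nu\beta}f\|^2\le2\|f\|^2.\tag{8}$$
Together, (6) and (8) show that $\|K\|=O(J\sqrt D)$.

Define $S_\alpha=\sum_\beta b_\beta Z_{\alpha\beta}$ and $S'_\beta=\sum_\alpha a_\alpha Z_{\alpha\beta}$. From (6)–(8) we get
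$$\|S\|_{\rm row}=O(\sqrt{JD/k}),\qquad\|(S_{\bar\nu})_\nu\|_{\rm col}=O(\sqrt J),\qquad\|Z\|_{\rm row}=O(D/\sqrt k).\tag{9}$$
The last bound applies (7) separately for each $\beta$, followed by Cauchy–Schwarz. By symmetry, the bounds on $S$ also hold for $S'$.

*The first commutator.* By (5),
$$[K_+,Y_{\alpha\beta}]=\sqrt k\,a_\alpha b_\beta,\qquad[K_+,E_{\alpha\beta}]=\sqrt k\,a_\alpha S_\beta,\qquad[K_+,Y^\dagger_{\alpha\beta}]=\sqrt k\,S_\alpha S'_\beta.$$
We also have $[K,M]=[K_+,M]+[K_+,M^\dagger]^\dagger$ for any $M$. Thus $[K,X^H]$ reproduces the first and last terms of $X^0$ exactly. What remains is
$$D\big([K,X^H]-X^0\big)_{\mu\nu}=(S_\mu S'_\nu)^\dagger+S_{\bar\nu}S'_{\bar\mu}+\Big(a_\mu S_{\bar\nu}+(a_{\bar\nu}S_\mu)^\dagger-a_\mu a_{\bar\nu}^\dagger\Big)+\Big(b_\nu S'_{\bar\mu}+(b_{\bar\mu}S'_\nu)^\dagger-b_\nu b_{\bar\mu}^\dagger\Big).$$
By (6) and (9), the first five arrays have column norms
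$$O(JD/k),\quad O(J),\quad O(\sqrt{JD}),\quad O(J\sqrt{D/k}),\quad O(\sqrt{JD}).$$
The last three are bounded like the three before them. All are $O(J\sqrt D)$, since $D\le k^2$. Dividing by $D$ proves the second claim.

*The second commutator.* The last three terms of $X^0$ have column norm $O(\sqrt{J/D})$, by (6). Their commutators with $K$ therefore have column norm $O(J^{3/2})$. For the first term, $[K_+,a_\mu b_\nu]=0$ and
$$[K_+,a_\mu^\dagger b_\nu^\dagger]=-\sqrt k\,\big(Z_{\mu\nu}+S_\mu b_\nu^\dagger+S'_\nu a_\mu^\dagger\big).$$
This array has row norm $O(D\sqrt J)$, by (6) and (9). After division by $D$ it contributes $O(\sqrt J)$. ∎

### 3.4 Proof of indistinguishability

**Lemma 9 (Low degree in each coefficient).** *Fix a truncated algorithm of duration $\tau\le D$, and fix all tail coefficients except $z$. On $[-z_*,z_*]$, the acceptance probability is within $O(k^{-2})$ of a polynomial in $z$ of degree at most $2J$.*

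*Proof.* The range of $\Pi$ is finite-dimensional. The state at time $t$ under the generator $A_0+zA_1$ is therefore an entire function of $z$, say $\Psi(t,z)=\sum_jz^j\Psi_j(t)$.

Put $F_1=[K,A_0]-A_1$ and $F_2=[K,A_1]$. Differentiating in $z$ shows that
$$e^{-zK}(A_0+zA_1)e^{zK}=A_0+\Delta(z),\qquad\Delta(z)=-\int_0^ze^{-sK}(F_1+sF_2)e^{sK}\,ds.$$
The operator $K$ annihilates the initial state and commutes with the algorithm's unitaries and controls. So $\Psi(t,z)$ is obtained by running the algorithm with the generator $A_0+\Delta(z)$ and then applying $e^{zK}$.

Expand this description in powers of $z$. Each factor $K$ or $F_1$ comes with one power of $z$ and raises $m$ by at most one. Each factor $F_2$ comes with two powers and raises $m$ by at most two. Hence $\Psi_0,\ldots,\Psi_J$ are unchanged if we compress $K$, $F_1$ and $F_2$ to the subspace $m\le J$.

Make this compression, and take complex $z$ with $|z|\le2z_*$. If $c_1$ is small enough, Lemma 8 gives $\|zK\|\le1$ and
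$$\|\Delta(z)\|=O\big(z_*J/\sqrt D+z_*^2J^{3/2}\big)=O(1/D).$$
Since $A_0$ generates unitaries and $\tau\le D$, the resulting state has norm $O(1)$. Cauchy's estimate now gives $\|\Psi_J(t)\|=O((2z_*)^{-J})$ for all $t\le\tau$.

Now undo the compression to $m\le J$, and take $z$ real with $|z|\le z_*$. The partial sum $\sum_{j\le J}z^j\Psi_j$ satisfies the evolution equation of $\Psi$ up to a source term of norm at most $|z|^{J+1}\|A_1\Psi_J\|$. This evolution is unitary, and $\|A_1\|=O(1)$. Therefore
$$\Big\|\Psi(\tau,z)-\sum_{j\le J}z^j\Psi_j(\tau)\Big\|=O(D\,2^{-J})=O(k^{-2}).$$
The squared norm of the accepted part of the partial sum is the required polynomial. ∎

*Proof of Theorem 6.* Choose $c_0\le1$ so small that Lemma 7 changes every acceptance probability by at most $1/40$. In the truncated algorithm, change the law of the tail coefficients from $\pi_0$ to $\pi_1$ one at a time. The projector $\Pi$ is the same at every step. By Lemma 9 and the matching moments, each step changes the acceptance probability by $O(k^{-2})$. The total difference is at most $1/20+O(1/k)$. ∎

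## 4 Application to rank estimation and testing

We first turn Theorem 6 into a statement about ranks. We then give the algorithms and assemble the results of Section 1.1.

### 4.1 Hard instances

**Lemma 10.** *There is a constant $C_0$ such that the following holds for large $k$, $18k\le D\le k^{3/2}$ and $\kappa\ge C_0D\log^4k$. There are two distributions of oracles in dimension $D+1$ such that:*

1. *With probability $1-o(1)$, all nonzero eigenvalues are at least $1/\kappa$, and the rank is at most $1.1k$ under the first distribution and equals $2k+1$ under the second.*
2. *Distinguishing them with advantage above $1/10$ takes $\Omega(\sqrt{D\kappa}/\log^2k)$ queries.*

*Proof.* Take the distributions of Lemma 14, scaled by $z_*$. Every nonzero tail coefficient has absolute value at least $z_*/(100J)$. Under $\pi_1$ all of them are nonzero. Under $\pi_0$, at most $k/20$ of them are nonzero, with probability $1-o(1)$.

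As a matrix, (2) is $X=D^{-1}G\operatorname{diag}(z)G'^{\,T}$, where $G$ and $G'$ are $D\times2k$ Gaussian matrices. With probability $1-o(1)$, the singular values of both lie in $[\frac12\sqrt D,\frac32\sqrt D]$ [AS17]. In that event, the rank of $X$ is the number of nonzero $z_i$. Its nonzero singular values lie between $z_*/(400J)$ and $9/(4\sqrt k)$, and its Euclidean norm satisfies $1/4\le\|X\|\le3.2$.

Use the oracle $e^{\theta A}$ with $\theta=\frac14\sqrt{C_0D\log^4k/\kappa}\le\frac14$. It prepares
$$\cos(\theta\|X\|)\,|00\rangle+\sin(\theta\|X\|)\,X/\|X\|.$$
The marginal has rank $1+\operatorname{rank}X$. Its nonzero eigenvalues are $\Omega(\theta^2/(J^4D))$, which is at least $1/\kappa$ for large $C_0$. By Theorem 6, a distinguisher needs more than $c_0D/\theta$ queries. ∎

### 4.2 Algorithms

Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $\rho$, and define
$$\operatorname{rk}_t=\sum_i\tanh(x_i/t).$$
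This quantity increases to the rank as $t$ decreases to zero. The next lemma is a form of variable-time amplitude amplification [Amb12], which was used for entropy estimation in [WZL24].

**Lemma 11.** *Let $0<t,\delta<1$ and $a\ge1$. One can distinguish $\operatorname{rk}_t\le a$ from $\operatorname{rk}_t\ge(1+\delta)a$ with $\widetilde O(\delta^{-1}\min\{\sqrt{d/t},1/t\})$ queries.*

*Proof.* Put $C(t)=\min\{\sqrt{d/t},1/t\}$ and $f_t(x)=\sqrt{\tanh(x/t)/x}$. Choose $L$ so that the numbers $t_j=9^{L-j}t$ satisfy $1\le t_0<9$. The even function $g_j=f_{t_{j+1}}/(3f_{t_j})$ is at most $1$ on the real line.

The function $\tanh(9y)/\tanh y$ is holomorphic, bounded and nonzero on the region $|\operatorname{Im}y|\le1/20+|\operatorname{Re}y|$. Hence $g_j$ is bounded and holomorphic on a strip of width $\Omega(t_j)$ in the variable $x$. The same holds on a strip of width $\Omega(\sqrt{t_j/d})$ in the variable $\sqrt{x/d}$. In one of these variables it therefore has an even polynomial approximation of degree $\widetilde O(C(t_j))$, to any inverse polynomial accuracy.

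Operators with singular values $x_i$ and $\sqrt{x_i/d}$, acting on the Schmidt vectors of $|\psi\rangle$, have block encodings using $O(1)$ queries [LC19, GL20]. Singular value transformation [GSLW19] can then multiply the $i$th Schmidt component by $g_j(x_i)$, on a flagged branch, with $\widetilde O(C(t_j))$ queries. We choose the accuracy so that the accumulated error is negligible.

We build circuits $\mathcal C_j$ whose flagged branch is $\sqrt{\gamma_j}\,f_{t_j}(\rho)|\psi\rangle$. The first, with $\gamma_0=1/(100La)$, is implemented directly with $\widetilde O(1)$ queries. Applying $g_j$ after $\mathcal C_j$ succeeds with probability
$$s_j=\gamma_j\operatorname{rk}_{t_{j+1}}/9.$$
One round of amplitude amplification gives $\mathcal C_{j+1}$, with $\gamma_{j+1}=\gamma_j(1-4s_j/3)^2$. Each round triples the cost, while $3^{L-j}C(t_j)\le C(t)$. So every one of these circuits uses $\widetilde O(C(t))$ queries.

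For $j=0,1,\ldots,L-1$, estimate $s_j$ to within a small constant times $\delta/L^2$, using amplitude estimation [BHMT02]. Use these estimates to track $\gamma_j$ and to estimate $\operatorname{rk}_{t_{j+1}}=9s_j/\gamma_j$. Answer "large" as soon as an estimate exceeds $(1+\delta/2)a$, and answer "small" if none does.

Every earlier stage that did not stop has $s_j\le1/(450L)$. Thus $\gamma_j\ge\gamma_0/2$ throughout, and each estimate has error at most $\delta(a+\operatorname{rk}_{t_{j+1}})/100$. Since $\operatorname{rk}_{t_j}$ increases with $j$, the answer is correct. ∎

**Lemma 12.** *Rank estimation can be done with $O(r\sqrt\kappa)$ queries in any dimension.*

*Proof.* Work on $\bigoplus_{j\le r}\wedge^j\mathbb C^d\otimes\wedge^j\mathbb C^d$. On the summand $j<r$, let $B$ append $|\psi\rangle$, project both sides onto the antisymmetric subspace, and multiply by $j+1$. Then $(B+B^\dagger)/(2r)$ has a block encoding using $O(1)$ queries.

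In terms of fermionic creation operators for the Schmidt vectors, $B=\sum_i\sqrt{x_i}\,c_i^\dagger\otimes c_i'^\dagger$. On states where both sides occupy the same set of modes, the fermionic signs cancel. There $B+B^\dagger$ acts as $\sum_i\sqrt{x_i}\,\sigma^x_i$ on $\operatorname{rank}\rho$ qubits.

Start at $j=0$, evolve for a uniformly random time $\boldsymbol t\in[0,100\sqrt\kappa]$, and measure $j$. Hamiltonian simulation does this with $O(r\sqrt\kappa)$ queries [LC19]. The mean outcome is $\sum_i\mathbb E\sin^2(\boldsymbol t\sqrt{x_i})$, and each nonzero term is within $1/400$ of $1/2$. Twice the average of a constant number of runs is the required estimate. ∎

### 4.3 Proof of the bounds in Table 1

*Proof of Theorem 1.* For the upper bound, put $t=1/(10\kappa)$. Then $\operatorname{rk}_t$ differs from the rank by less than $r/1000$. Apply Lemma 11 with $\delta=1/1000$ and with $a$ ranging over the multiples of $r/1000$, or use Lemma 12 if that is cheaper.

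For the lower bound, apply Lemma 10 with
$$k=\lfloor r/20\rfloor,\qquad D=\big\lfloor\min\{d-1,\ k^{3/2},\ \kappa/(C_0\log^4k)\}\big\rfloor.$$
The hypotheses give $D\ge18k$. Extend the oracles to dimension $d$ by the identity. The two ranks differ by more than $r/50$, so an estimator distinguishes the distributions with advantage $1/3-o(1)$. ∎

*Proof of Corollary 3.* For part 1, apply Theorem 2 to each register in turn, with $k=r$ and $\eta=2000/r$. Identifying $|\bot\rangle$ with $|00\rangle$ makes the reduced reflection a valid oracle in dimension $r+1$. The total error is $O(Q_{r+1}/r)$, which is below $1/100$ for small $c$. A majority vote restores the success probability.

For part 2, put $\kappa=r^{1+2\delta}$, $k=\lfloor r/20\rfloor$ and $D=\lfloor\kappa/(C_1\log^4k)\rfloor$, where $C_1$ is a large constant. Consider the flat problem of distinguishing rank at most $1.1k$ from rank $2k$, given that all nonzero eigenvalues lie in $[1/\kappa,2000/r]$. Theorem 1 gives $Q_{r+1}=\widetilde O(r^{1+\delta})$.

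By the estimates in the proof of Lemma 10, the state $X/\|X\|$ satisfies this promise with probability $1-o(1)$. It is prepared by $O'=\exp(\pi A/(2\|X\|))$. The eigenphases of $e^{A/4}$ are $0$ and $\pm\|X\|/4$, where $\|X\|/4\in[1/16,1]$. Phase estimation distinguishes these three cases, and so it implements $O'$ to inverse polynomial error in duration $O(\log r)$. Theorem 6 now gives $Q_d=\Omega(D/\log r)=\widetilde\Omega(r^{1+2\delta})$. ∎

*Proof of Corollary 4.* The distance from $\rho$ to the states of rank at most $r$ is $\sum_{i>r}x_i$ [OW21]. For the lower bound, use Lemma 10 with $k=\lfloor0.8r\rfloor$, $\kappa=r/(2\epsilon)$ and $D=\lfloor\kappa/(C_0\log^4k)\rfloor$. With probability $1-o(1)$, the first distribution gives rank at most $r$. The second gives distance at least $(2k+1-r)/\kappa\ge\epsilon$.

For the upper bound, note that rank at most $r$ implies $\operatorname{rk}_t\le r$ for every $t$. Suppose instead that $\sum_{i>r}x_i\ge\epsilon$. There are two cases.

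- Some power of two $j\le r$ has $x_{r+j}\ge\epsilon/(2j\log_2(2r))$. Then $\operatorname{rk}_t\ge r+j/2$ for a suitable $t=\widetilde\Theta(\epsilon/j)$. Lemma 11 detects this with $\widetilde O((r/j)(j/\epsilon))$ queries.
- There is no such $j$. Then $\sum_{i>2r}x_i\ge\epsilon/2$. For $t=\epsilon/(4r)$, we get $\sum_i\min\{1,x_i/t\}\ge2r$, whether or not $x_{2r}\ge t$. Hence $\operatorname{rk}_t\ge2r\tanh1>3r/2$, which Lemma 11 detects with $\widetilde O(r/\epsilon)$ queries.

Running all of these tests, with reduced error probability, proves the claim. ∎

## A Miscellaneous facts

*Proof of Lemma 5.* The commutation relations give
$$(\mathsf V^\dagger\mathsf Vf)_\alpha=sf_\alpha+\sum_{i,\beta}v_{i\beta}v_{i\alpha}^\dagger f_\beta.$$
View a polynomial of degree $n$ as a symmetric tensor in $(\mathbb C^s\otimes\mathbb C^N)^{\otimes n}$. The last term is then the sum of the $n$ transpositions that exchange the extra factor $\mathbb C^N$ with one of the others. This is a Jucys–Murphy element, which acts by the content of the added box. Since $\mathsf V$ commutes with $\mathrm U(N)$, part 1 follows.

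For part 2, let $d_\lambda$ be the dimension of the corresponding representation of the symmetric group. Put $\lambda'=\lambda+\square$ and $p_\lambda(\square)=d_{\lambda'}/((n+1)d_\lambda)$. The quadratic form in the lemma is invariant, so it is a scalar on shape $\lambda$. By the branching rule, its trace is
$$\sum_{i,\alpha}\|\Pi_\lambda v_{i\alpha}^\dagger\Pi_{\lambda'}\|_{\rm HS}^2=(n+1)\frac{d_\lambda}{d_{\lambda'}}\dim V^s_{\lambda'}\dim V^N_{\lambda'}.$$
The hook-content formula gives $\dim V^s_{\lambda'}=(s+c(\square))p_\lambda(\square)\dim V^s_\lambda$, and likewise for $N$. This determines the scalar.

Finally, $p_\lambda$ is Kerov's transition measure [Ker93], which satisfies
$$\sum_{\square\text{ addable}}\frac{p_\lambda(\square)}{x-c(\square)}=\frac1x\prod_{\square\in\lambda}\left(1-\frac1{(x-c(\square))^2}\right)^{-1}.$$
Comparing coefficients of $x^{-5}$ gives the fourth moment. ∎

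**Lemma 13 (Banded commutators).** *Let $F$ be Hermitian and let $\varphi$ be $2$-Lipschitz. Suppose that $M$ only connects eigenvalues of $F$ that differ by at most $\beta$. Then $\|[\varphi(F),M]\|=O(\beta\|M\|)$.*

*Proof.* Cut the spectrum of $F$ into intervals of length $\beta$. Then $M$ and the commutator are block tridiagonal. In each block, subtracting a constant from $\varphi$ leaves the commutator unchanged and makes $|\varphi|\le4\beta$ on the two intervals involved. Each block thus has norm at most $8\beta\|M\|$, and there are three block diagonals. ∎

**Lemma 14 (Matching moments).** *Let $I=\{x:1/(100J)\le|x|\le1\}$. There are distributions $\pi_0,\pi_1$ on $\{0\}\cup I$ whose first $2J$ moments agree, with $\pi_0(\{0\})\ge48/49$ and $\pi_1(\{0\})=0$.*

*Proof.* Let $f$ be a real polynomial of degree at most $2J$, and let $M$ be the maximum of $|f|$ on $[-1,1]$. Bernstein's inequality gives $|f'|\le4JM$ on $[-1/2,1/2]$. Hence $M\le\sup_I|f|+M/25$, and so $|f(0)|\le\frac{25}{24}\sup_I|f|$.

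By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $I$, of total variation at most $25/24$, such that $f(0)=\int f\,d\sigma$ for all these $f$. Taking $f=1$ shows that $s=\sigma_+(I)=1+\sigma_-(I)\le49/48$. The distributions $\pi_0=(\delta_0+\sigma_-)/s$ and $\pi_1=\sigma_+/s$ have the required properties. ∎
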